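\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A short convergence proof of the inexact heterogeneous ADMM
for control constrained elliptic optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inexact heterogeneous alternating direction method of multipliers (ihADMM)
solves finite element discretizations of elliptic optimal control problems with
box constraints. It uses the mass matrix in one subproblem and the lumped mass
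matrix in the other. Song and Yu proved its global convergence and an $o(1/k)$
bound for the best KKT residual. We derive their theorem, for the whole range of
parameters, from a single inequality with a three-line proof. The inequality
shows that the errors of the iterates are square summable, and every assertion
follows from this. No auxiliary exact iterates, a priori bounds or subsequences
are needed. The same inequality allows square summable tolerances in place of
summable ones, and gives a linear rate independent of the mesh.
\end{abstract}

\section{Introduction}

This paper concerns an iterative solver for the optimal control problem
\begin{equation}\label{P}
\left\{\begin{aligned}
&\min_{(y,u)\in H_0^1(\Omega)\times L^2(\Omega)}\
 \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2\\
&\qquad\ \text{s.t.}\qquad Ly=u+y_c\ \text{ in }\Omega,\qquad
 a\le u\le b\ \text{ a.e. in }\Omega.
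\end{aligned}\right.\tag{P}
\end{equation}
Here $\Omega\subset\R^n$ is a bounded convex domain, $y_c,y_d\in L^2(\Omega)$,
$\alpha>0$, $-\infty<a<b<\infty$, and $L$ is elliptic. We allow $n=2$, which is
the setting of \cite{SY}, and also $n=3$.

We begin with the earlier work. The ADMM goes back to Glowinski and Marroco
\cite{GlM} and to Gabay and Mercier \cite{GaM}. For the piecewise linear
discretization of \eqref{P}, Song and Yu \cite{SY} introduced a heterogeneous
version, the ihADMM, as the first phase of a two-phase solver. Its two
subproblems are penalized in different norms, so the standard ADMM theory does
not apply as it stands. Their main result \cite[Theorem 4.5]{SY} gives global
convergence and $o(1/k)$ iteration complexity. The method was later adapted to
$L^1$ control costs \cite{SYWZ} and to regularized state constraints
\cite{CSZY}. Other inexact ADMM schemes for optimal control are studied in
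\cite{CSCY,SYYY}.

The proof in \cite{SY}, which is the simplest earlier one known to us, starts
from a descent inequality containing the product of the solver error with
$u^{k+1}-u^*$. To sum this product one must know that the iterates are bounded.
For that purpose an exact step is attached to each inexact one, a second descent
inequality is stated for it, and the gap between the two steps is estimated. The
limit of the multipliers is then found through a convergent subsequence, and the
complexity bound requires a further summation.

We avoid these steps by treating both the solver error and the lagged error
$z^k-z^*$ as forcing terms in the linear equation for $u^{k+1}-u^*$. Under the
hypothesis $\sigma\le\alpha/4$ of \cite{SY}, this equation is coercive enough to
absorb both terms, together with the mismatch between the two norms. The
resulting inequality can be summed at once, with nothing known in advance about
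the iterates. The multiplier error is then read off from the same linear
equation.

The ingredients are classical. The weighted distance $E_k$ below is the usual
one for the ADMM and, up to a factor, is the one in \cite{SY}. Paying for the
multiplier step with the strong convexity of the first block is the idea behind
Tseng's alternating minimization algorithm \cite{Tseng}. Bounding the multiplier
error through the optimality condition of the smooth block is how Deng and Yin
\cite{DY} obtain linear convergence of the ADMM. Our contribution is to combine
these ideas for the heterogeneous, inexact iteration.

Section \ref{sec:fe} sets up the discrete problem. Section \ref{sec:admm} recalls
the ihADMM, proves the theorem, and adds the linear rate. Section \ref{sec:end}
contains closing comments. The operator $L$ is subject to the following standing
hypothesis.

\begin{assumption}\label{ass}
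$Ly=-\sum_{i,j=1}^n\partial_{x_j}(a_{ij}\partial_{x_i}y)+c_0y$, where
$a_{ij}=a_{ji}$ and $c_0\ge0$ belong to $L^\infty(\Omega)$, and
$\sum_{i,j}a_{ij}(x)\xi_i\xi_j\ge\theta\|\xi\|^2$ for some $\theta>0$, almost all
$x\in\Omega$ and all $\xi\in\R^n$.
\end{assumption}

\section{Finite Element Discretization}\label{sec:fe}

Fix a triangulation of a polyhedral domain $\Omega_h\subseteq\Omega$. Let
$\phi_1,\dots,\phi_{N_h}$ be the continuous piecewise linear basis functions of
its interior nodes, extended by zero. Let $K_h$ be the stiffness matrix of $L$ in
this basis, and let
\[
M_h=\Big(\int_{\Omega_h}\phi_i\phi_j\,dx\Big)_{i,j},\qquad
W_h=\operatorname{diag}\Big(\int_{\Omega_h}\phi_i\,dx\Big)_{i}
\]
be the mass matrix and the lumped mass matrix. All three are symmetric positive
definite. The Euclidean inner product and norm carry no subscript, and we put
$\langle v,w\rangle_Q=\langle Qv,w\rangle$ and $\|v\|_Q^2=\langle v,v\rangle_Q$.
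The next comparison is standard \cite{Wathen}; we include its proof.

\begin{lemma}\label{lem:mass}
For all $v\in\R^{N_h}$ we have
$\|v\|_{M_h}^2\le\|v\|_{W_h}^2\le(n+2)\|v\|_{M_h}^2\le5\|v\|_{M_h}^2$.
\end{lemma}

\begin{proof}
Let $v_0,\dots,v_n$ be the nodal values on a simplex $T$, with value zero at
boundary nodes, and let $\omega=|T|/((n+1)(n+2))$. The contributions of $T$ to
$\|v\|_{M_h}^2$ and $\|v\|_{W_h}^2$ are
$\omega\big(\sum v_i^2+(\sum v_i)^2\big)$ and $(n+2)\,\omega\sum v_i^2$. Use
$0\le(\sum v_i)^2\le(n+1)\sum v_i^2$ and sum over $T$.
\end{proof}

From now on $y_c$ and $y_d$ denote the coefficient vectors of the discretized
data. Put $S_h=K_h^{-1}M_h$. A control $u\in\R^{N_h}$ has the associated state
and adjoint state
\begin{equation}\label{state}
y=S_h(u+y_c),\qquad p=S_h(y_d-y).
\end{equation}
After the state is eliminated and the control duplicated, the discrete problem is
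\begin{equation}\label{RDP}
\min_{u,z}\ f(u)+g(z)\quad\text{s.t.}\quad u=z,
\qquad f(u)=\frac12\|S_h(u+y_c)-y_d\|_{M_h}^2+\frac\alpha2\|u\|_{M_h}^2,
\end{equation}
where $g$ is the indicator function of $[a,b]^{N_h}$. The function $f$ is
quadratic, with Hessian
\[
\Sigma_f=\alpha M_h+S_h^{T}M_hS_h\succeq\alpha M_h .
\]
It therefore has a unique minimizer $u^*$ on the box, characterized by
$-\nabla f(u^*)\in\partial g(u^*)$. Equivalently, the KKT system
\begin{equation}\label{KKT}
\nabla f(u^*)+M_h\lambda^*=0,\qquad M_h\lambda^*\in\partial g(z^*),\qquad u^*=z^*
\end{equation}
has exactly one solution $(u^*,z^*,\lambda^*)$. Let $y^*,p^*$ be associated with
$u^*$ by \eqref{state}. As in \cite{SY}, the violation of \eqref{KKT} is measured
by
\[
R_h(u,z,\lambda)=\|M_h\lambda+\nabla f(u)\|^2
+\operatorname{dist}^2\big(0,-M_h\lambda+\partial g(z)\big)+\|u-z\|^2 .
\]

\section{The inexact heterogeneous ADMM and its convergence}\label{sec:admm}

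The following is Algorithm 3 of \cite{SY}.

\medskip
\noindent\textbf{Algorithm (ihADMM).} Choose $\sigma,\tau>0$, tolerances
$\epsilon_k\ge0$, a point $z^0\in[a,b]^{N_h}$, and $u^0,\lambda^0\in\R^{N_h}$.
For $k=0,1,2,\dots$ perform the following steps.
\begin{description}
\item[Step 1] For some error vector $\delta^k$ with $\|\delta^k\|\le\epsilon_k$,
\[
u^{k+1}=\arg\min_u\ f(u)+\langle\lambda^k,u-z^k\rangle_{M_h}
+\frac\sigma2\|u-z^k\|_{M_h}^2-\langle\delta^k,u\rangle .
\]
\item[Step 2] $\displaystyle z^{k+1}=\arg\min_z\ g(z)
+\langle\lambda^k,u^{k+1}-z\rangle_{M_h}+\frac\sigma2\|u^{k+1}-z\|_{W_h}^2$.
\item[Step 3] $\lambda^{k+1}=\lambda^k+\tau\sigma r^{k+1}$, where
$r^{k+1}:=u^{k+1}-z^{k+1}$.
\end{description}

\subsection{Global convergence and iteration complexity}

The minimizers in Steps 1 and 2 satisfy
\begin{equation}\label{opt}
\nabla f(u^{k+1})+M_h\lambda^k+\sigma M_h(u^{k+1}-z^k)=\delta^k,\qquad
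M_h\lambda^k+\sigma W_hr^{k+1}\in\partial g(z^{k+1}).
\end{equation}
Introduce the errors
\[
e_u^k=u^k-u^*,\qquad e_z^k=z^k-z^*,\qquad
e_\lambda^k=\sigma^{-1}(\lambda^k-\lambda^*),\qquad d^k=(\sigma M_h)^{-1}\delta^k,
\]
and the matrix $A=I+(\sigma M_h)^{-1}\Sigma_f$. Since $u^*=z^*$, we have
$r^{k+1}=e_u^{k+1}-e_z^{k+1}$. Subtract \eqref{KKT} from \eqref{opt}, using the
monotonicity of $\partial g$ for the inclusions. The three steps become
\begin{subequations}
\begin{align}
e_\lambda^k&=e_z^k+d^k-Ae_u^{k+1},\label{eu}\\
-\langle e_\lambda^k,e_z^{k+1}\rangle_{M_h}
 &\le\langle r^{k+1},e_z^{k+1}\rangle_{W_h},\label{ez}\\
e_\lambda^{k+1}&=e_\lambda^k+\tau r^{k+1}.\label{el}
\end{align}
\end{subequations}
The whole analysis rests on one inequality between the quantities
\[
E_k=\|e_z^k\|_{M_h}^2+\frac1\tau\|e_\lambda^k\|_{M_h}^2,\qquad
D_k=\|e_u^{k+1}\|_{M_h}^2+\frac12\|e_z^k\|_{M_h}^2+\frac12\|d^k\|_{M_h}^2 .
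\]

\begin{proposition}\label{prop}
If $\tau\in(0,1]$ and $\sigma\in(0,\alpha/4]$, then for every $k\ge0$
\begin{equation}\label{key}
E_{k+1}+D_k\le E_k+\|d^k\|_{M_h}^2 .
\end{equation}
\end{proposition}

\begin{proof}
Write $v=e_u^{k+1}$, $w=e_z^{k+1}$ and $r=v-w$. By \eqref{el},
\[
\tfrac1\tau\|e_\lambda^{k+1}\|_{M_h}^2-\tfrac1\tau\|e_\lambda^k\|_{M_h}^2
=2\langle e_\lambda^k,v\rangle_{M_h}
+\big(\tau\|r\|_{M_h}^2-2\langle e_\lambda^k,w\rangle_{M_h}\big).
\]
For the first term use \eqref{eu}, the inequality $2st\le\frac12s^2+2t^2$, and
$\langle Av,v\rangle_{M_h}\ge(1+\alpha/\sigma)\|v\|_{M_h}^2\ge5\|v\|_{M_h}^2$:
\[
2\langle e_\lambda^k,v\rangle_{M_h}
=2\langle e_z^k+d^k,v\rangle_{M_h}-2\langle Av,v\rangle_{M_h}
\le\tfrac12\|e_z^k\|_{M_h}^2+\tfrac12\|d^k\|_{M_h}^2-6\|v\|_{M_h}^2 .
\]
For the second term use \eqref{ez}, $\tau\le1$ and Lemma \ref{lem:mass}:
\[
\tau\|r\|_{M_h}^2-2\langle e_\lambda^k,w\rangle_{M_h}
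\le\|r\|_{W_h}^2+2\langle r,w\rangle_{W_h}
=\|v\|_{W_h}^2-\|w\|_{W_h}^2\le5\|v\|_{M_h}^2-\|w\|_{M_h}^2 .
\]
Substituting the two bounds and rearranging gives \eqref{key}.
\end{proof}

We can now prove \cite[Theorem 4.5]{SY}. That theorem assumes
$\sum_k\epsilon_k<\infty$, which implies the hypothesis used here.

\begin{theorem}\label{thm}
Let $\tau\in(0,1]$, $\sigma\in(0,\alpha/4]$ and $\sum_k\epsilon_k^2<\infty$. Let
$(u^k,z^k,\lambda^k)$ be generated by the ihADMM, and let $y^k,p^k$ be associated
with $u^k$ by \eqref{state}. Then
\begin{equation}\label{conv}
(u^k,z^k,\lambda^k,y^k,p^k)\longrightarrow(u^*,z^*,\lambda^*,y^*,p^*)
\qquad\text{as }k\to\infty.
\end{equation}
Moreover, for fixed discrete data, parameters and tolerances, there is a constant
$C$, determined by the initial point and the KKT point, such that
\begin{equation}\label{rate}
\min_{1\le i\le k}R_h(u^i,z^i,\lambda^i)\le\frac Ck\quad(k\ge1),\qquad
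\lim_{k\to\infty}\Big(k\min_{1\le i\le k}R_h(u^i,z^i,\lambda^i)\Big)=0 .
\end{equation}
\end{theorem}

\begin{proof}
Summing \eqref{key} gives
\begin{equation}\label{sum}
\sum_{k=0}^\infty D_k\le
B:=E_0+\sigma^{-2}\|M_h^{-1}\|\sum_{k=0}^\infty\epsilon_k^2<\infty .
\end{equation}
Hence $e_u^k$, $e_z^k$ and $d^k$ tend to zero, and by \eqref{eu} so does
$e_\lambda^k$. Since $y^k$ and $p^k$ are affine functions of $u^k$, this proves
\eqref{conv}.

Write $R_i=R_h(u^i,z^i,\lambda^i)$. Inserting
$\lambda^k=\lambda^{k+1}-\tau\sigma r^{k+1}$ in \eqref{opt}, we find
\[
R_{k+1}\le\big\|\sigma M_h(d^k+e_z^k-e_u^{k+1}+\tau r^{k+1})\big\|^2
+\big\|\sigma(W_h-\tau M_h)r^{k+1}\big\|^2+\|r^{k+1}\|^2 .
\]
The right side is a fixed quadratic form in $(e_u^{k+1},e_z^k,d^k,e_z^{k+1})$. It
is therefore at most $\gamma(D_k+D_{k+1})$, with $\gamma$ depending only on
$\sigma,\tau,M_h,W_h$. By \eqref{sum}, $\sum_{i\ge1}R_i\le C:=2\gamma B$. Both
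parts of \eqref{rate} follow, because
\[
k\min_{1\le i\le k}R_i\le\sum_{i=1}^kR_i\le C,\qquad
k\min_{1\le i\le k}R_i\le2\sum_{i>k/2}R_i\longrightarrow0. \qedhere
\]
\end{proof}

\begin{remark}
The constant in \cite{SY} also involves $\sigma$, $\tau$, the matrices and the
tolerances. Dependence on the tolerances cannot be avoided: a large $\delta^0$
makes $u^1$ large, while $z^1$ stays in the box. The passage from
$\sum R_i<\infty$ to \eqref{rate} is the standard one, also used in \cite{SY}.
\end{remark}

\subsection{A mesh-independent linear rate}

This subsection is not needed for Theorem \ref{thm}. Let $C_\Omega$ be the
constant in the Poincar\'e inequality
$\|v\|_{L^2(\Omega)}\le C_\Omega\|\nabla v\|_{L^2(\Omega)}$ on $H_0^1(\Omega)$,
and set
\[
\kappa=1+\frac{\alpha+C_\Omega^4\theta^{-2}}{\sigma},\qquad
q=1-\frac{\tau}{\kappa^2+6}.
\]
Neither number depends on the mesh.

\begin{corollary}
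Let $\tau\in(0,1]$ and $\sigma\in(0,\alpha/4]$. For arbitrary error vectors
$\delta^k$,
\begin{equation}\label{lin}
E_{k+1}\le qE_k+\|d^k\|_{M_h}^2\qquad(k\ge0).
\end{equation}
In particular, $E_k\le q^kE_0$ if Step 1 is solved exactly. In general,
\eqref{conv} holds if and only if $\delta^k\to0$.
\end{corollary}

\begin{proof}
Assumption \ref{ass} gives $K_h\succeq\theta C_\Omega^{-2}M_h$. Thus $S_h$, which
is self-adjoint for $\langle\cdot,\cdot\rangle_{M_h}$, has its eigenvalues in
$(0,C_\Omega^2/\theta]$. Since $A=I+\sigma^{-1}(\alpha I+S_h^2)$, we get
$\|Av\|_{M_h}\le\kappa\|v\|_{M_h}$ for all $v$. By \eqref{eu} and the
Cauchy--Schwarz inequality,
\[
\|e_\lambda^k\|_{M_h}^2
\le\big(\kappa\|e_u^{k+1}\|_{M_h}+\|e_z^k\|_{M_h}+\|d^k\|_{M_h}\big)^2
\le(\kappa^2+4)D_k .
\]
Also $\|e_z^k\|_{M_h}^2\le2D_k$, so $E_k\le\tau^{-1}(\kappa^2+6)D_k$. Inserting
this in \eqref{key} gives \eqref{lin}.

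If $\delta^k\to0$, then \eqref{lin} gives $E_k\to0$, and \eqref{key} gives
$D_k\to0$. Hence \eqref{conv} holds. Conversely, \eqref{conv} and \eqref{eu}
imply $d^k\to0$.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

Global convergence and the $o(1/k)$ complexity of the ihADMM both follow from
summing \eqref{key}. The mesh enters that inequality only through
$M_h\preceq W_h\preceq5M_h$. In particular, we never invert $W_h-\tau M_h$, whose
inverse appears in the constant of \cite{SY}. The box enters only through the
monotonicity of $\partial g$, so the proof applies to any closed proper convex
$g$. Finally, the factor $q$ is consistent with the nearly constant iteration
counts under mesh refinement reported in \cite{SY}, although we have made no
attempt to optimize it.

\end{document}
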